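# Counting Distinct Objects over Spatio-Temporal Grids in Nearly Optimal Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of distinct objects that visit an area during a period is usually estimated by storing one sketch for each cell of a space-time grid. For relative error $\epsilon$, this costs about $\epsilon^{-2}$ bits per cell. We determine, up to polylogarithmic factors, the space that is necessary when the queries are axis-parallel boxes in a grid of any fixed dimension $d\ge2$. For sufficiently large grids and object domains, the number of bits per cell is $\epsilon^{-4/5}$ for $d=2$ and $\epsilon^{-2(d-2)/(d-1)}$ for $d\ge3$. In particular, it is $\epsilon^{-1}$ for two spatial dimensions and time. We also determine the dependence on the domain size $m$, up to factors polynomial in $\log\frac1\epsilon$ and $\log\log m$. When observations arrive in time order, a sketch can be built in one scan with memory that is optimal up to polylogarithmic factors. The lower bounds hold for arbitrary randomized encodings.

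## 1 Introduction

Systems that monitor moving objects are often asked how many different objects were seen in a given area during a given period. A traffic centre counts the vehicles that entered a district in the morning, and a mobile operator counts the subscribers served by a part of its network last week. An object is typically observed in many places and at many times. Counts for small areas and short periods therefore cannot be added to obtain counts for larger ones.

The sketches of Flajolet and Martin [6] and Bar-Yossef *et al.* [3] overcome this difficulty because they can be merged. Tao *et al.* [16] accordingly keep a sketch for each region and time-stamp, and merge the sketches covered by a query. Each sketch has size proportional to $\epsilon^{-2}$, where $\epsilon$ is the relative error.

Zhang, Zhang, Cheema and Lin [20] identify this storage as the obstacle to on-line monitoring. They avoid it for sliding windows, that is, for periods ending at the present, by retaining only a $k$-skyband of the observations. The original question remains: how much must be stored if the query may specify both an area and an arbitrary period? A single streaming counter needs $\Omega(\epsilon^{-2})$ bits [12, 18], so one might expect $\epsilon^{-2}$ bits per cell to be unavoidable.

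We show that it is avoidable, and we find the correct bound. Consider a grid with $N$ cells in a fixed dimension $d\ge2$, objects from a domain of size $m$, and axis-parallel query boxes. Let $\Lambda=1+\lceil\log m\rceil$ and

$$
B_d=\begin{cases}\min\{\epsilon^{-2},\ \Lambda^{3/5}\epsilon^{-4/5}\}&\text{if } d=2,\\[2pt] \min\{\epsilon^{-2},\ \Lambda\,\epsilon^{-2(d-2)/(d-1)}\}&\text{if } d\ge3.\end{cases}\tag{1}
$$

The notation $\tilde O$ hides only a polynomial in $\log(\Lambda/\epsilon)$. It hides no dependence on $N$ and no power of $\log m$. All our lower bounds assume $\epsilon\le1/128$ and $m\ge\epsilon^{-5}$. The contributions are the following.

1. **Large grids.** Every dataset has a sketch of $\tilde O(NB_d)$ bits that answers *all* box queries with relative error $\epsilon$ (Theorem 1). If every side of the grid is at least $\epsilon^{-2}$, then $\Omega(NB_d)$ bits are necessary, even if each answer need only be correct with probability $2/3$ (Theorem 3).

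2. **Grids of every shape.** For any side lengths of at least 2, the optimal size lies between $\Omega(N\Phi)$ and $\tilde O(\Lambda N\Phi)$, where $\Phi$ is the explicit quantity in (2) below. For example, $\Phi=\Theta(\min\{L^3,1/\epsilon\})$ for an $L\times L\times L$ grid.

3. **One scan.** Suppose that one axis is time, there are $R$ cells per time-stamp, and observations arrive in time order. The optimal memory of a one-scan algorithm is $N\Phi+R\epsilon^{-2}$, up to factors polylogarithmic in $m$, $N$ and $1/\epsilon$ (Theorems 2 and 4). Thus $\epsilon^{-2}$ is paid once per location, and not once per location and time-stamp. Under arbitrary arrival order, $\Omega(N\epsilon^{-2})$ bits are necessary.

The upper bound combines two kinds of information. A query count is written as a short signed sum of cardinalities. The large terms are stored in a table, and the small terms are estimated from a multi-dimensional skyband. This skyband is generally too sparse to answer the query by itself. The lower bound shows that no encoding does substantially better than this combination.

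Section 2 defines the problem and reviews earlier work. Section 3 develops the skyband, and Section 4 builds the sketch. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Background Information

### 2.1 Problem Statement

Write $[a]=\{1,\dots,a\}$. Logarithms are binary, and constants may depend on $d$. Throughout, $0<\epsilon\le1/2$ and $m\ge2$.

The grid is $[L_1]\times\dots\times[L_d]$, where each $L_i\ge2$, and $N=\prod_iL_i$. A data element is a pair $(x,c)$, stating that the object $x\in[m]$ was observed in the cell $c$. Elements may repeat. A *box* is a product of $d$ intervals. For a box $Q$, let $D(Q)$ be the set of objects observed in $Q$, and let $n(Q)=|D(Q)|$.

**Problem Description.** Encode a dataset in as few bits as possible, in the worst case, so that for any box $Q$ one can compute a number within $\epsilon\,n(Q)$ of $n(Q)$. Such a number is called *$\epsilon$-approximate*. The query algorithm has no access to the dataset.

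In the *one-scan* version, the grid is known in advance and its last axis is time. There are $R=N/L_d$ *locations*, and elements arrive in non-decreasing order of time. A query refers to the elements received so far. Range queries over sliding windows are the boxes whose time interval ends at the present.

A *shape* is a vector $(a_1,\dots,a_d)$ of integers with $1\le a_i\le L_i$. For a shape we always write
$$b=\max_i a_i,\qquad P=\frac1b\prod_i a_i,$$
so that $P\le b^{d-1}$. Define

$$
\Phi=\max_{\text{shapes}}\ \min\Big\{Pb,\ \frac{\sqrt P}{\epsilon b},\ \frac1{\epsilon^2b}\Big\}.\tag{2}
$$

Clearly $\Phi\ge1$. Substituting $P\le b^{d-1}$ gives $\Phi\le\epsilon^{-4/5}$ for $d=2$ and $\Phi\le\epsilon^{-2(d-2)/(d-1)}$ for $d\ge3$.

### 2.2 Related Work

#### 2.2.1 Sampling Distinct Objects

As in [6, 8], we sample objects by levels. Let $h:[m]\to\{0,1\}^{\Lambda-1}$ be a uniform $w$-wise independent hash function, where $w\ge4$ is even. It can be stored in $O(w\Lambda)$ bits. The *level* $\rho(x)$ is the number of leading zeros of $h(x)$. For $X\subseteq[m]$ and $0\le s<\Lambda$, let
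$$X^s=\{x\in X:\rho(x)\ge s\}.$$
Call $X$ *typical* if, for every such $s$,

$$
\big||X^s|-\mu_s\big|\le2\sqrt{w\mu_s}+2w,\qquad\text{where }\mu_s=2^{-s}|X|.\tag{3}
$$

Bellare and Rompel [4] prove that a sum $Y$ of $w$-wise independent $[0,1]$-valued variables with mean $\mu$ satisfies
$$\Pr(|Y-\mu|\ge A)\le8\big((w\mu+w^2)/A^2\big)^{w/2}$$
for even $w\ge4$ and $A>0$. A union bound over $s$ gives the following.

**Lemma 1.** *A fixed set is typical with probability at least $1-8\Lambda2^{-w}$.*

#### 2.2.2 Spatio-Temporal Aggregation

The closest works are [16] and [20]. Our skyband is a multi-dimensional, level-based version of the skyband in [20]. Our one-scan algorithm uses the lists of recent objects introduced by Gibbons and Tirthapura [8]. Sketches per region also underlie recent work on counting long visits [1]. Gan *et al.* [7] optimize summaries of different segments jointly, for frequency and quantile queries. We know of no earlier bound for our problem with an exponent of $1/\epsilon$ below 2 and with at most polylogarithmic dependence on $N$ and $m$ per cell.

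#### 2.2.3 Range Counting and Lower Bounds

In computational geometry, our queries are known as *colored range counting*. The exact structures of [9, 13] and the approximate structures of Rahul [15] use space at least linear in the number of colored points. Here that number can be $Nm$. Wei and Yi [17] study the size of summaries for uncolored counting with additive error.

Several of our ingredients have precedents.

- Reducing distinct counting along one axis to ordinary counting in the plane goes back to [9].
- Summaries based on heavy dyadic ranges appear in [10].
- Storing part of the data and sampling the rest is used for cut sketches in [2].
- Small differences are estimated from small samples in [19].
- Our lower bound uses the majority encoding of [12]. It also uses the arrangement of two opposite staircases from the matrix multiplication reduction in [13].

Related encoding arguments show that sampling alone is essentially optimal for itemset frequencies in many regimes [14]. For boxes in a grid, it is not.

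## 3 Skyband-based Sketches

### 3.1 The Framework

In Sections 3 and 4, we pad each side of the grid to the next power of two. This changes $N$ and $R$ by constant factors.

A *block* $Z$ is a product of dyadic intervals of lengths $2a_1,\dots,2a_d$, where each $a_i\ge1$. Its shape is $(a_1,\dots,a_d)$, which is a shape of the original grid. It has $|Z|=2^dPb$ cells. The blocks of one shape partition the grid, and there are at most $N$ blocks in total.

A box is *anchored* in $Z$ if, on each axis $i$, it consists of some number of positions immediately before the midpoint of $Z$ and some number immediately after it. Both numbers lie in $\{0,\dots,a_i\}$, and empty boxes are allowed. There are at most $|Z|^2$ anchored boxes.

Every query is anchored in some block: on each axis, take the smallest dyadic interval of length at least 2 that contains the query interval. It therefore suffices to answer the anchored queries of each block.

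Fix a block $Z$, and choose a *long axis* with $a_i=b$. A *ray* is a line of $b$ cells parallel to this axis and on one side of the midpoint. The block is partitioned into $2^dP$ rays. For $c\in Z$, let $\langle c\rangle$ be the smallest anchored box containing $c$. We use three immediate facts:

- An anchored box containing $c$ contains $\langle c\rangle$.
- If $c'\in\langle c\rangle$ and $c'\ne c$, then $\langle c'\rangle\subseteq\langle c\rangle\setminus\{c\}$.
- The boxes $\langle c\rangle$ along a ray are nested.

The *$k$-skyband* $SK_k$ of $Z$ is the set of data elements $(x,c)$ with $c\in Z$ such that

1. $x$ is observed in no other cell of $\langle c\rangle$, and
2. $|D(\langle c\rangle)^{\rho(x)}|\le k$.

**Lemma 2.** *For every $h$, the following hold.*

*(a) $|SK_k|\le2^dPk\min\{b,\Lambda\}$.*

*(b) Suppose that $Q'\subseteq Q$ are anchored and $|D(Q)^s|\le k$. Then $D(Q')^s$ is exactly the set of objects of level at least $s$ that have an element of $SK_k$ in $Q'$.*

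**Proof.** (a) Among the skyband elements in a cell $c$, take one of the smallest level $s$. All their objects belong to $D(\langle c\rangle)^s$, so there are at most $k$ of them. Hence a ray holds at most $kb$ elements.

Next consider the skyband elements of level exactly $s$ in a ray. By condition 1, their objects are distinct. If $c$ is the farthest of their cells from the midpoint, all these objects belong to $D(\langle c\rangle)^s$. There are again at most $k$, so a ray holds at most $k\Lambda$ elements.

(b) Let $x\in D(Q')^s$. Among the cells of $Q'$ in which $x$ is observed, choose $c$ with $\langle c\rangle$ minimal. Then condition 1 holds. Condition 2 holds because $D(\langle c\rangle)^{\rho(x)}\subseteq D(Q)^s$. The reverse inclusion is immediate. ∎

To store $SK_k$, we rename its objects by consecutive integers and record their levels. An element then takes $O(\log(kb\Lambda))$ bits. Neither the original identifiers nor $h$ is needed afterwards.

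### 3.2 Query Algorithm

For an anchored box $Q$, let $v_s$ be the number of objects of level at least $s$ that have an element of $SK_k$ in $Q$. Let $s(Q)$ be the largest $s$ with $v_s\ge k/8$, or $0$ if there is none.

**Lemma 3.** *Suppose that $k\ge2^{12}w$ and $D(Q)$ is typical. Let $s=s(Q)$. Then $|D(Q)^s|\le k$. Moreover, every typical set $X$ with $|X|\le\theta\,n(Q)$ satisfies*

$$
\big|2^s|X^s|-|X|\big|\le\Big(8\sqrt{\frac{w\theta}{k}}+\frac{32w}{k}\Big)n(Q).\tag{4}
$$

**Proof.** Put $\mu_j=2^{-j}n(Q)$. Since $w\le k/2^{12}$, inequality (3) shows that $|D(Q)^j|$ differs from $\mu_j$ by less than $k/16$ whenever $\mu_j\le k/2$.

Let $j$ be the smallest level with $\mu_j\le k/2$. It exists because $\mu_{\Lambda-1}\le1$. Then $|D(Q)^j|\le k$. If $j>0$, then $\mu_j>k/4$, and Lemma 2(b) gives $v_j=|D(Q)^j|\ge k/8$. Thus $s\ge j$ in all cases, which proves the first claim.

If $s=0$, the left side of (4) is zero. Otherwise $|D(Q)^s|\ge v_s\ge k/8$. This forces $\mu_s\ge k/16$, that is, $2^s\le16n(Q)/k$. By (3), the left side of (4) is at most $2\sqrt{w2^s|X|}+2w2^s$. Substituting the bound on $2^s$ gives (4). ∎

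Taking $X=D(Q)$ and applying Lemma 2(b), we obtain the following.

**Corollary 1.** *Let $0<\eta\le1$ and $K=\lceil2^{12}w/\eta^2\rceil$. If $Q$ is anchored and $D(Q)$ is typical, then $SK_K$ yields an $\eta$-approximate value $\tilde n(Q)$. This value can be written in $O(\log(K\Lambda))$ bits.*

### 3.3 Time Complexity

Place the objects of $SK_k$ at the leaves of a balanced binary tree, in decreasing order of level. At each node, keep a range tree [5] on the cells of the skyband elements whose objects lie below that node. This multiplies the size by $(\log(kb))^{O(1)}$. It lets us test, in polylogarithmic time, whether a node has an element in a given box.

We can therefore list the objects that have a skyband element in $Q$, in decreasing order of level and in polylogarithmic time each. The level of the $\lceil k/8\rceil$-th object is $s(Q)$; if the list is shorter, $s(Q)=0$. Under the hypotheses of Lemma 3, at most $k$ objects are listed before the level falls below $s(Q)$. For a listed object and an anchored $Q'\subseteq Q$, one test at its leaf decides membership in $D(Q')$.

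## 4 Heavy Piece Technique

The skyband of Corollary 1 is inexpensive for large blocks, but it costs about $\epsilon^{-2}$ bits per cell for small ones. In this section we reduce the sample size by recording the large parts of each count separately.

### 4.1 Outline

Write an anchored box as $(C,i,j)$. Here $C$ is its *cross-section*, that is, its extent on the axes other than the long axis. The numbers $i,j\in\{0,\dots,b\}$ are its extents before and after the midpoint of the long axis. There are at most $4^{d-1}P^2$ cross-sections.

Fix $C$, and put $F_i=D(C,i,0)$ and $G_j=D(C,0,j)$. These are increasing chains of sets with $F_0=G_0=\emptyset$, and $D(C,i,j)=F_i\cup G_j$. For dyadic subintervals $I=(p,q]$ and $J=(p',q']$ of $(0,b]$, including those of length 1, let
$$F_I=F_q\setminus F_p,\qquad G_J=G_{q'}\setminus G_{p'}.$$

The sets $F_I$ and $G_J$ are the *one-sided pieces* of $C$, and the sets $F_I\cap G_J$ are its *two-sided pieces*. Pieces are identified by their indices. The *frames* of $F_I$, $G_J$ and $F_I\cap G_J$ are the boxes $(C,q,0)$, $(C,0,q')$ and $(C,q,q')$, respectively. For a piece $X$, let $n_X$ be the distinct count of its frame.

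Partition $(0,i]$ and $(0,j]$ into at most $1+\log b$ dyadic intervals each. By inclusion and exclusion,

$$
n(C,i,j)=\sum_I|F_I|+\sum_J|G_J|-\sum_{I,J}|F_I\cap G_J|.\tag{5}
$$

Let $g=(2+\log b)^2$. There are at most $g$ terms in (5), and all their frames lie in $(C,i,j)$. Also, each object belongs to at most $g$ pieces of $C$.

Conversely, the size of a piece is determined by at most four boxes inside its frame:

$$
\begin{aligned}
|F_I|&=n(C,q,0)-n(C,p,0),\\
|G_J|&=n(C,0,q')-n(C,0,p'),\\
|F_I\cap G_J|&=n(C,q,p')+n(C,p,q')-n(C,q,q')-n(C,p,p').
\end{aligned}\tag{6}
$$

**Example 1.** To see the intended trade-off, ignore logarithmic factors and take a three-dimensional block of shape $(b,b,b)$ with $b\le1/\epsilon$. It has about $b^4$ cross-sections but only about $b^2$ rays. Recording the pieces that contain a $\tau$ fraction of the objects in their frames will cost $b^4/\tau$. By (4), the other pieces can be estimated with $k\approx\tau/\epsilon^2$, which costs $b^2\tau/\epsilon^2$. At $\tau=\epsilon b$, both costs are $b^3/\epsilon$, or $1/\epsilon$ per cell.

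Call $h$ *good* for $Z$ if all pieces, and all sets $D(Q)$ with $Q$ anchored in $Z$, are typical. There are at most $2|Z|^2$ such sets, and they do not depend on $h$. Lemma 1 gives

$$
\Pr(h\text{ is not good for }Z)\le16\Lambda|Z|^22^{-w}.\tag{7}
$$

In Sections 4.2 and 4.3, we assume that $h$ is good for $Z$.

### 4.2 Heavy Pieces

Set $\eta=\epsilon/(32g)$, and let $\tilde n$ be the estimator of Corollary 1. For a piece $X$, let $e(X)$ be the result of substituting $\tilde n$ in (6), and let $\tilde n_X$ be the estimate for its frame. Then

$$
\big|e(X)-|X|\big|\le4\eta\,n_X.\tag{8}
$$

Given $\tau\in[16\eta,1]$, call $X$ *heavy* if $e(X)>\tau\tilde n_X$, and *light* otherwise. By (8),

$$
X\text{ heavy}\ \Rightarrow\ |X|>\frac\tau2\,n_X,\qquad\quad X\text{ light}\ \Rightarrow\ |X|\le2\tau\,n_X.\tag{9}
$$

The *$\tau$-table* is a sorted list of the indices of the heavy pieces, together with their values $e(X)$. Each value is stored as its at most four summands. The skyband used to compute $\tilde n$ is not part of the table.

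**Lemma 4.** *Each cross-section has $O\big(g\log\frac8\tau\cdot\min\{\Lambda/\tau,\ b/\sqrt\tau\}\big)$ heavy pieces.*

**Proof.** A heavy piece $X$ is nonempty, so $1\le n_X\le m$. Assign it to the class $\kappa\in\{0,\dots,\Lambda-1\}$ for which $2^{\kappa-1}<n_X\le2^\kappa$. By (9), it has more than $\tau2^{\kappa-2}$ objects.

Take the largest $F_i$ and the largest $G_j$ of size at most $2^\kappa$. Their union contains every piece of class $\kappa$ and has at most $2^{\kappa+1}$ objects. Each object lies in at most $g$ pieces, so the class has at most $8g/\tau$ pieces. Summing over the classes gives the first bound.

For the second bound, note that there are fewer than $4b$ one-sided pieces. Let $y_\kappa$ be the number of them, heavy or light, whose size lies in $(\tau2^{\kappa-2},2^\kappa]$. Each is counted for at most $\log(8/\tau)$ values of $\kappa$. Hence
$$\sum_\kappa y_\kappa\le4b\log(8/\tau).$$
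If $F_I\cap G_J$ is heavy and in class $\kappa$, then both $F_I$ and $G_J$ are counted in $y_\kappa$. The number of two-sided pieces in this class is therefore at most
$$\min\{y_\kappa^2,\ 8g/\tau\}\le y_\kappa\sqrt{8g/\tau}.$$
Sum over $\kappa$ and add the one-sided pieces. ∎

### 4.3 Query Algorithm

Algorithm 1 reads the heavy terms of (5) from the table and estimates the others from a skyband.

**Algorithm 1** Approximating $n(Q)$

```
Input:  an anchored box Q = (C, i, j), the τ-table, SK_k
Output: an estimate of n(Q)
1: compute s = s(Q) and D(Q)^s from SK_k
2: for each piece X in (5) do
3:    if X is in the table then value(X) := e(X)
4:    else value(X) := 2^s · |X^s|
5: return the signed sum (5) of these values
```

We say that a representation of $Z$ has *cost* $\varphi$ if it occupies at most
$$\varphi\,|Z|\,\big(w\log(b\Lambda/\epsilon)\big)^{O(1)}$$
bits. Define the non-increasing function
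$$T(\tau)=P\min\Big\{\frac{\Lambda}{\tau b},\ \frac1{\sqrt\tau}\Big\}.$$

**Lemma 5.** *Each of the following representations gives $\epsilon$-approximate answers for all boxes anchored in $Z$.*

| | Representation | Cost |
|---|---|---|
| R1 | all answers | $Pb$ |
| R2 | a skyband | $\epsilon^{-2}\min\{1,\Lambda/b\}$ |
| R3 | a table | $T(\epsilon)$ |
| R4 | a table and a skyband, for any $\tau\in[\epsilon,1]$ | $T(\tau)+\tau\Lambda/(\epsilon^2b)$ |

**Proof.** R2 is Corollary 1 with accuracy $\epsilon$, and its cost follows from Lemma 2(a). R1 stores the at most $|Z|^2$ answers given by R2.

There are $O(P^2)$ cross-sections, and $|Z|=2^dPb$. By Lemma 4, the $\tau$-table has cost $T(\tau)$. For R3 and R4, it suffices to estimate every term of (5) within $\epsilon n(Q)/g$. Since $n_X\le n(Q)$, inequality (8) does this for the heavy terms.

For R3, take $\tau=\epsilon/(2g)=16\eta$ and replace each light term by zero. By (9), its error is at most $\epsilon n(Q)/g$. Also $T(\tau)\le2g\,T(\epsilon)$.

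For R4, run Algorithm 1 with $k=\lceil2^{12}g^2w\tau/\epsilon^2\rceil$. By Lemmas 2(b) and 3, the sets $X^s$ in line 4 are recovered exactly. For a light term, apply (4) with $\theta=2\tau$. As $\tau\ge\epsilon$, the error is at most
$$\Big(\frac{\sqrt2\,\epsilon}{8g}+\frac{\epsilon^2}{128g^2\tau}\Big)n(Q)\le\frac{\epsilon}{g}\,n(Q).$$
Lemma 2(a) bounds the cost of this skyband by $\tau\Lambda/(\epsilon^2b)$. ∎

### 4.4 Space Minimization

We now select a representation for each shape. Running times refer to a word RAM with $\Theta(\log(mN/\epsilon))$-bit words.

**Theorem 1.** *Fix $d\ge2$. Every dataset on a $d$-dimensional grid has a sketch of*
$$\tilde O\big(N\min\{B_d,\ \Lambda\Phi\}\big)$$
*bits that gives an $\epsilon$-approximate answer for every box. It can be constructed in expected time polynomial in $N$, $1/\epsilon$ and the input size. A query takes time $\epsilon^{-2}(\log(N\Lambda/\epsilon))^{O(1)}$.*

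**Proof.** For each block $Z$, let $w$ be the smallest even integer that is at least $\log(32\Lambda|Z|^2)$. Draw hash functions until one is good for $Z$. By (7), each trial succeeds with probability at least $1/2$, and goodness can be checked in polynomial time. The factor suppressed in the cost is now $(\log(b\Lambda/\epsilon))^{O(1)}$.

*Every block has cost $O(B_d)$.* R2 always has cost at most $\epsilon^{-2}$. Let $B$ be the other term of the minimum in (1). Then $B=\Lambda/(\epsilon^2\beta)$, where
$$\beta=\Lambda^{2/5}\epsilon^{-6/5}\quad(d=2),\qquad\qquad\beta=\epsilon^{-2/(d-1)}\quad(d\ge3).$$
If $b\ge\beta$, then R2 has cost at most $B$. Otherwise put $\tau=b/\beta<1$.

For $d=2$, we have $P\le b$. A minimum is at most any weighted geometric mean, so
$$T(\tau)\le b\Big(\frac{\Lambda}{\tau b}\Big)^{1/3}\Big(\frac1{\sqrt\tau}\Big)^{2/3}=\Lambda^{1/3}\beta^{2/3}=B.$$
For $d\ge3$,
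$$T(\tau)\le\frac{b^{d-1}\Lambda}{\tau b}=\Lambda\beta\,b^{d-3}\le\Lambda\beta^{d-2}=B.$$
If $\tau<\epsilon$, then R3 has cost $T(\epsilon)\le T(\tau)\le B$. Otherwise R4 has cost $T(\tau)+\Lambda/(\epsilon^2\beta)\le2B$.

*Every block has cost $O(\Lambda\Phi)$.* R1 and R2 match the first and third terms of (2), up to a factor $\Lambda$. If $P>\epsilon^{-2}$, the second term exceeds the third. If $P\le\epsilon^{-2}$, then R4 with $\tau=\epsilon\sqrt P$ has cost at most $2\Lambda\sqrt P/(\epsilon b)$.

*Summing over shapes.* The blocks of each shape contain $N$ cells in total. There are $O(\log^d(\Lambda/\epsilon))$ block shapes with $b\le(\Lambda/\epsilon^2)^2$, and together they meet the claimed bound.

For the remaining shapes use R2. Its cost is at most $b^{-1/2}$, and the suppressed factor is $(\log b)^{O(1)}$. There are $O(\log^{d-1}b)$ shapes for each $b$, and $b$ ranges over powers of two. These shapes therefore take $O(N)$ bits in total.

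All blocks of one shape receive slots of the same size, so a block can be located arithmetically. Section 3.3 and binary search in the tables give the query time. ∎

### 4.5 Sketch Maintenance

Every representation in Lemma 5 is computed from skybands of its block. When elements arrive in time order, these skybands can be recovered from sliding-window information kept at each location.

Use one hash function for all blocks, with $w$ the smallest even integer that is at least $\log(16\Lambda N^3/\delta)$. Let $K$ be the largest skyband parameter used for any block, including the parameters used to compute $\tilde n$. Then $K=O(w\epsilon^{-2}\log^4N)$. A dyadic time interval of length at least 2 is *active* if it contains the current time.

**Algorithm 2** Maintaining the sketch

```
1: for each location z and level s, keep a backward list:
      the K+1 most recently seen distinct objects of level ≥ s
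      at z, with the times at which they were last seen there
2: for each active time interval do
3:    when time passes its midpoint, copy all backward lists
4:    from then on, keep for each z and s a forward list:
         the first K+1 distinct objects of level ≥ s seen at z
         after the midpoint, with their first times there
5:    when time passes its end, build the representations of all
         blocks with this time interval, one block at a time,
         and discard the lists of this interval
```

The lists are shorter if fewer objects have been seen. A representation that would overflow its slot is discarded; this can happen only when $h$ is not good for its block.

**Theorem 2.** *Fix $d\ge2$ and $0<\delta\le1/3$, and suppose that elements arrive in time order. Algorithm 2 runs in polynomial time and uses*
$$\big(N\Phi+R\epsilon^{-2}\big)\Big(\log\frac{mN}{\epsilon\delta}\Big)^{O(1)}$$
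*bits, including working memory. For any fixed stream and any fixed moment, with probability at least $1-\delta$ it gives $\epsilon$-approximate answers for all boxes.*

**Proof.** Consider a box $Q$ anchored in a block $Z$ whose time interval has passed its midpoint and whose lists are still held. The set $D(Q)^s$ is a union, over the locations of $Q$, of two sets. One comes from a period ending at the midpoint, and the other from a period starting just after it.

If the corresponding list has $K+1$ entries in that period, then $|D(Q)^s|>K$. Otherwise, its entries in that period form the entire set. Thus the lists allow us to decide whether $|D(Q)^s|\le K$ and, if so, to recover $D(Q)^s$.

This determines $SK_k$ for every $k\le K$. Indeed, suppose $|D(\langle c\rangle)^s|\le k$. The skyband elements of level $s$ in $c$ are given by the objects of level $s$ in $D(\langle c\rangle)^s$ that belong to no $D(\langle c'\rangle)^s$ with $c'\in\langle c\rangle\setminus\{c\}$. If $|D(\langle c\rangle)^s|>k$, there are no such elements. Hence line 5 can be carried out.

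There are $O(\log N)$ active intervals, so the lists have $O(R\Lambda K\log N)$ entries. The number $P$ is at most the product of the spatial entries of the shape, so $P\le R$. By Lemma 2(a), a temporary skyband has $O(R\Lambda K)$ elements. Pieces are examined one at a time and written directly to the table. By the proof of Theorem 1, the finished representations take $N\Phi$ bits up to the stated factor.

To answer a query, first clip it to the times that have been reached. If its block is finished, use the stored representation. Otherwise recover $SK_K$ from the lists and use Corollary 1. If the midpoint of this block has not yet been passed, it is the end of the current time-stamp. In that case the current backward lists serve as the copies, and the forward lists are empty.

Finally, consider the dataset at the given moment. By (7) and a union bound, $h$ is good for all its blocks with probability at least $1-\delta$. The contents of finished blocks have not changed since they were encoded. All answers are then $\epsilon$-approximate. ∎

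## 5 Space Lower Bounds

In this section the grid is not padded. We assume $\epsilon\le1/128$ and $m\ge\epsilon^{-5}$, and put $E=1/(128\epsilon)\ge1$. A sketch may be any randomized encoding that answers each fixed query $\epsilon$-approximately with probability at least $2/3$. The encoder and the query algorithm may share random bits free of charge.

We use a standard encoding argument. Suppose that a dataset encodes $S$ independent uniform signs, and that each sign is determined by $\epsilon$-approximate answers to at most four fixed queries. By taking medians over a constant number of independent sketches, we recover each sign with probability at least $9/10$. Fano's inequality and subadditivity of entropy then show that a sketch needs $\Omega(S)$ bits.

### 5.1 Encoding Signs by Intersections

The next lemma is a simultaneous form of the majority encoding in [12].

**Lemma 6.** *Let $P\ge1$ be an integer and $M=140P^2$. There are sets $V_1,\dots,V_P\subseteq[M]$, and a set $U_\sigma\subseteq[M]$ for each $\sigma\in\{\pm1\}^P$, such that for all $\sigma$ and $y$,*
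$$\sigma_y\Big(|U_\sigma\cap V_y|-\frac M4\Big)\ge\frac{M}{14\sqrt P}.$$

**Proof.** Independently for each $o\in[M]$, draw a uniform $v\in\{\pm1\}^P$. Put $o$ in $V_y$ if $v_y=1$. Let $u$ be the sign of $W=\sum_y\sigma_yv_y$, with a tie resolved by a fair coin. Put $o$ in $U_\sigma$ if $u=1$.

Both $u$ and $v_y$ have mean zero. By symmetry, $\mathbb E[u\sigma_yv_y]$ is the same for all $y$, so it equals $\gamma=\mathbb E|W|/P$. Therefore
$$\Pr(o\in U_\sigma\cap V_y)=(1+\sigma_y\gamma)/4.$$
Since $\mathbb EW^2=P$ and $\mathbb EW^4\le3P^2$, Hölder's inequality gives $\mathbb E|W|\ge\sqrt{P/3}$. Thus $\gamma\ge1/\sqrt{3P}$.

By Hoeffding's inequality [11], $|U_\sigma\cap V_y|$ differs from its mean by more than $M\gamma/8$ with probability at most $2e^{-M\gamma^2/32}$. The sum over all $\sigma$ and $y$ is at most
$$2P2^Pe^{-140P/96}\le4^Pe^{-140P/96}<1.$$
Some outcome therefore has all margins at least $M\gamma/8\ge M/(14\sqrt P)$. ∎

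### 5.2 Packing Intersections into a Grid

We place these sets on parallel diagonal layers in two opposite orthants. Every *pair* of layers of the same weight carries its own matrix of signs. Geometrically increasing weights allow this construction to be repeated $\Theta(\log m)$ times.

**Lemma 7.** *Let $a_1,\dots,a_{d-1},r,\lambda$ be positive integers, and put*
$$P=\prod_{i<d}a_i,\qquad H=1+2\lambda r+\sum_{i<d}(a_i-1).$$
*Suppose that $r^2\sqrt P\le E$ and $\lambda\le\frac15\log m$. If a tile with sides $2a_1,\dots,2a_{d-1},2H$ fits in the grid, then every sketch needs $\Omega(N\lambda r^2P/H)$ bits.*

**Proof.** *Layers.* In the positive orthant of the tile, number the positions on each axis from 1, starting at the centre. For $x\in\prod_{i<d}[a_i]$ and $0\le q\le2\lambda r$, define the cell
$$c^+(x,q)=\Big(x,\ 1+q+\sum_{i<d}(a_i-x_i)\Big).$$
Let $c^-(x,q)$ be its reflection through the centre. As before, $\langle c\rangle$ is the box between the centre and $c$. We have

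$$
c^+(x',q')\in\langle c^+(x,q)\rangle\iff x'\le x\ \text{ and }\ q'+\sum_{i<d}(x_i-x'_i)\le q.\tag{10}
$$

Thus $\langle c^+(x,q)\rangle$ meets no layer beyond $q$, meets layer $q$ only at $x$, and meets every earlier layer. We identify the $P$ possible vectors $x$ with $[P]$.

*Objects.* Form a *group* for every $\kappa\in[\lambda]$ and every pair of integers $t,t'\in((\kappa-1)r,\kappa r]$. Each group encodes its own $P\times P$ sign matrix, with rows $\sigma^x$. It has $2^\kappa$ new objects for each $o\in[M]$. Using the sets of Lemma 6, place each of these objects in the following cells:

- $c^+(x,2t)$ for all $x$, and $c^+(x,2t-1)$ for those $x$ with $o\in U_{\sigma^x}$;
- $c^-(y,2t')$ for all $y$, and $c^-(y,2t'-1)$ for those $y$ with $o\in V_y$.

The number of objects is less than
$$2^{\lambda+1}r^2M\le280\,m^{1/5}E^4\le m^{1/5}\epsilon^{-4}\le m.$$

*Decoding.* Fix a group $(\kappa,t,t')$ and an entry $(x,y)$. For $i,j\in\{0,1\}$, let $n_{ij}$ be the distinct count of the box with opposite corners
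$$c^+(x,2t-2+i)\quad\text{and}\quad c^-(y,2t'-2+j).$$
For an object, let $\alpha_i$ indicate that it occurs in the positive orthant of this box, and let $\alpha'_j$ indicate that it occurs in the negative orthant. The other orthants are empty. The object contributes $\alpha_i+\alpha'_j-\alpha_i\alpha'_j$ to $n_{ij}$. It therefore contributes $(\alpha_1-\alpha_0)(\alpha'_1-\alpha'_0)$ to $n_{10}+n_{01}-n_{11}-n_{00}$.

Suppose that the object belongs to the group $(\kappa_0,t_0,t_0')$. By (10):

- if $t_0<t$, then $\alpha_0=\alpha_1=1$;
- if $t_0>t$, then $\alpha_0=\alpha_1=0$;
- if $t_0=t$, then $\alpha_0=0$, and $\alpha_1=1$ exactly when the object occurs in $c^+(x,2t-1)$.

The same holds on the negative side. Hence all other groups cancel, and

$$
n_{10}+n_{01}-n_{11}-n_{00}=2^\kappa\,|U_{\sigma^x}\cap V_y|.\tag{11}
$$

The four boxes contain no object with $\kappa_0>\kappa$, because such an object has $t_0>t$ and $t_0'>t'$. Each count is therefore less than $2^{\kappa+1}r^2M$. Four $\epsilon$-approximate answers give (11) with error at most
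$$8\epsilon\,2^\kappa r^2M\le\frac{2^\kappa M}{16\sqrt P}.$$
By Lemma 6, comparing the result with $2^\kappa M/4$ reveals $\sigma^x_y$.

A tile thus encodes $\lambda r^2P^2$ signs. The grid contains $\Omega(N/(PH))$ disjoint tiles. They can reuse the same objects, since each decoding query stays within one tile. ∎

### 5.3 Optimality of the Sketch

**Theorem 3.** *Fix $d\ge2$, and suppose that $\epsilon\le1/128$ and $m\ge\epsilon^{-5}$. Consider any sketch that answers each box query $\epsilon$-approximately with probability at least $2/3$.*

*(a) If every $L_i\ge\epsilon^{-2}$, it needs $\Omega(NB_d)$ bits.*

*(b) For any side lengths $L_i\ge2$, it needs $\Omega(N\Phi)$ bits.*

**Proof.** (a) Let $\lambda_0=\lfloor\frac15\log m\rfloor=\Theta(\Lambda)$.

For $d=2$, take
$$\lambda=\min\{\lambda_0,\lfloor E^2\rfloor\},\qquad r=\lfloor(E/\sqrt\lambda)^{2/5}\rfloor,\qquad a_1=\lambda r.$$
Then $r^2\sqrt P=r^{5/2}\sqrt\lambda\le E$ and $H=3P$. Consequently
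$$\lambda r^2P/H=\Omega(\lambda^{3/5}E^{4/5})=\Omega(B_2).$$

For $d\ge3$, take
$$a_1=\dots=a_{d-1}=a=\lfloor E^{2/(d-1)}\rfloor,\qquad r=1,\qquad\lambda=\min\{\lambda_0,a\}.$$
Then $\sqrt P\le E$ and $H=O(a)$. Consequently
$$\lambda r^2P/H=\Omega(\min\{\Lambda a^{d-2},a^{d-1}\})=\Omega(B_d).$$

In both cases $\lambda r\le P\le E^2$. Also $1+\sum_{i<d}(a_i-1)\le P$. Every side of the tile is therefore at most $6E^2\le\epsilon^{-2}$, and Lemma 7 applies.

(b) Take a shape attaining the maximum in (2), and permute the axes so that $a_d=b$. If $b<8$, then $\Phi\le Pb=O(1)$. In this case $\Omega(N)$ bits are needed because approximate counts reveal which cells are empty.

Suppose $b\ge8$. Start with $a'_i=\lceil a_i/(8d)\rceil$ for $i<d$. While their product $P'$ exceeds $E^2$, decrease some $a'_i>1$ by one. Each step at most halves the product, so finally $P'=\Theta(\min\{P,E^2\})$. Apply Lemma 7 to the numbers $a'_i$, with
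$$\lambda=1,\qquad r=\min\big\{\lfloor b/8\rfloor,\ \lfloor(E/\sqrt{P'})^{1/2}\rfloor\big\}\ge1.$$
The tile fits, because $2a'_i\le L_i$ and $H\le1+b/4+b/8\le b/2$. We obtain $\Omega(r^2P'/b)$ bits per cell.

If $P\le E^2$, this is $\Omega(\min\{Pb,\sqrt P/(\epsilon b)\})$. If $P>E^2$, it is $\Omega(1/(\epsilon^2b))$. In both cases it is $\Omega(\Phi)$. ∎

### 5.4 Optimality of the Maintenance Algorithm

**Theorem 4.** *Fix $d\ge2$, and suppose that $\epsilon\le1/128$ and $m\ge\epsilon^{-5}$. Consider a one-scan algorithm that answers each fixed query, at each fixed moment, $\epsilon$-approximately with probability at least $2/3$. It needs $\Omega(N\Phi+R\epsilon^{-2})$ bits for time-ordered streams. It needs $\Omega(N\epsilon^{-2})$ bits if elements may arrive in any order.*

**Proof.** The final memory state is a sketch, so Theorem 3(b) gives the term $N\Phi$.

Apply Lemma 6 with $P=\lfloor E^2\rfloor$; then $M\le m$. For each location $z$, choose an independent $\sigma^z\in\{\pm1\}^P$, and insert $U_{\sigma^z}$ at $z$ with the first time-stamp. Consider the resulting memory state.

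To recover $\sigma^z_y$ from this state, query the cell at $z$, insert $V_y$ in the same cell, and query it again. We obtain estimates of $|U_{\sigma^z}|$ and $|U_{\sigma^z}\cup V_y|$. Since $|V_y|$ is known, these determine $|U_{\sigma^z}\cap V_y|$ within $2\epsilon M\le M/(64\sqrt P)$. Lemma 6 then gives the sign. By the encoding argument, the state needs $\Omega(RP)=\Omega(R\epsilon^{-2})$ bits.

Under arbitrary arrival order, the same argument applies to all $N$ cells. ∎

## 6 Conclusions

We have determined, up to polylogarithmic factors, the space needed to count distinct objects in boxes of a grid, for every fixed dimension $d\ge2$ and a sufficiently large object domain. On large grids, the exponent of $1/\epsilon$ per cell is $4/5,\ 1,\ 4/3,\ 3/2,\dots$ for $d=2,3,4,5,\dots$. For objects moving in the plane and observed in time order, the history can be kept with about $1/\epsilon$ bits per cell, together with about $\epsilon^{-2}$ bits of working memory per location.

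The bounds count all cells of the grid, and they cannot be restated per nonempty cell. Indeed, Lemma 7 with $r=\lambda=1$ and $P=\Theta(\epsilon^{-2})$ encodes $P^2$ signs in at most $4P$ nonempty cells. Our results are also asymptotic: we have not optimized the logarithmic factors or evaluated an implementation. Determining those factors, and achieving polylogarithmic query time in the same space, remain open.
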